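# Learn What You Can, Blur the Rest: Sharp Minimax Limits of Nonlinear Representation Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two data sources can differ in ways that no linear eraser removes. We study the unrestricted problem: from $N$ labelled representations in $\mathbb R^d$, learn one map, possibly nonlinear and randomized, that hides an arbitrary unknown shift from every classifier at mean squared distortion $b$. For Gaussian representations we determine the minimax share of the shift that remains. One formula bounds it from above in every finite problem and becomes exact, uniformly in $d$ and $N$, as the budget grows and the shift weakens. The optimal rule blurs the part of the shift that cannot be learned and erases the rest with one unit of distortion. The resulting frontier is a staircase, on which each further reduction costs a factor of order $d$ in calibration. A fixed target requires $\log N\asymp(d/b)\log b$, even with noiseless labels, whereas a known shift can be erased in polynomial time at $b=1$. This proves an unconditional, statistical form of the conjecture of Belrose et al. (2023) that nondestructive nonlinear erasure is intractable unless the data-generating process is known. We also give an explicit lower bound for every representation law.

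## 1 Introduction

If two sources differed only by a translation, a projection along it would make them indistinguishable. Real sources also differ in covariance and in higher-order structure, which a nonlinear probe can read after any linear eraser has done its work. Nonlinear erasers are meant to remove these differences. When one of them falls short, it is unclear whether a better method exists.

Aimoldin et al. (2026) settled this for mean shifts and linear maps. They computed the minimax residual under a distortion budget and showed that repair needs a calibration signal-to-noise ratio $\kappa$ of order $d$. We drop both restrictions. The shift is any dependence between the representation and its source, and the editor is any map that does not see the source label. *We ask how much of such a shift can be removed, how much calibration that takes, and what changes when the shift is known.*

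**How much any correction can remove.** Theorem 3 gives the minimax residual for Gaussian representations, with its exact constant for weak shifts and large budgets. Suppose the editor must retain a fraction $q$ of the variance, and $d^{m-1}\ll\kappa\ll d^m$. The residual is then $q^m$, apart from an explicit range of odd $m$ and small $q$, where the theorem gives a smaller value. With a tenth of the variance to spend, $81\%$ of the shift remains until $\kappa$ reaches order $d^2$. Halving it takes order $d^6$.

**What nonlinear erasure must pay.** For $1\ll b\ll d$ and weak shifts, the calibration needed for a residual $\varepsilon$ satisfies
$$\log\kappa=(1+o(1))\,\frac db\,\log b\,\log\frac1\varepsilon .$$
At any fixed budget $b\ge2$ it is exponential in $d$ (Corollary 6). The obstruction is present at practical sizes. In dimension $768$, with a billion noiseless labels and $5\%$ of the variance to spend, every rule leaves more than a third of some shift.

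**What knowing the shift buys.** Any given probe can be erased to arbitrary accuracy, in polynomial time, at the cost of deleting one direction (Lemma 2). In this model the difficulty of nonlinear erasure therefore lies in calibration.

## 2 Related work

**Linear and nonlinear erasure.** LEACE (Belrose et al., 2023) defeats all linear probes at the least distortion among affine maps. Its authors conjectured that defeating all nonlinear probes nondestructively is intractable unless the data-generating process is known, and suggested cryptographic encodings as a reason. Our lower bounds need no computational assumption.

Nonlinear erasers use kernels (Ravfogel et al., 2022; Akbari et al., 2025), conditional autoencoders (Simai et al., 2026) or density matching (Saillenfest, 2026). The guarantees of the last two, and the limits of Chowdhury et al. (2025), concern population distributions. Gitiaux and Rangwala (2021) add Gaussian noise so that fairness can be certified from a finite sample. We know of no earlier minimax result that relates calibration, distortion and residual over all shifts and all editors.

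**Regression in high dimension.** For a fixed blur, our formula is the functional of Pinsker (1980). Plateaus indexed by polynomial degree are familiar from kernel regression (Ghorbani et al., 2021), where Lu et al. (2024) found the Pinsker constant. Those results assume a smoothness class. Here no smoothness is assumed, and the editor chooses, after seeing the data, which functions will matter. Our Bayes bound extends the learning-curve bound of Opper and Vivarelli (1999) to such data-dependent losses.

**Channels and localization.** We describe an editor by its conditional-expectation operator, as in Calmon et al. (2017). The noise mixtures we use are those of Sarmanov and Bratoeva (1967). That one function can be erased from a Gaussian at cost one is implicit in the needle decomposition (Klartag, 2017). Lemma 2 is a discrete version of stochastic localization steered to keep the mean of a test function fixed (Eldan et al., 2022; Kook and Vempala, 2025, Section 4.2). We use it as a tool and claim no novelty for the idea.

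## 3 Statistical experiment and residual

Let $d\ge2$. A representation $V\in\mathbb R^d$ has a known pooled law $\mu$, with $V\ne0$ almost surely. Its source $S\in\{-1,+1\}$ satisfies
$$\mathbb E[S\mid V]=f(V).$$
The *shift* $f:\mathbb R^d\to[-1,1]$ is an unknown measurable function. Unless stated otherwise, $\mu=N(0,I_d)$. Norms and variances of functions refer to $\mu$.

**What an editor may use.** An editor $M$ is a Markov kernel that maps $V$ to an output $Y\in\mathbb R^d$ without access to $S$. A rule chooses an editor $\widehat M$ from $N$ independent copies of $(V,S)$ and a random seed. The editor is then evaluated on a fresh draw by an adversary who knows both $\widehat M$ and $f$.

**Cost and residual.** Define
$$C(M)=\mathbb E\|Y-V\|^2,\qquad L(M,f)=\frac{\operatorname{Var}\mathbb E[S\mid Y]}{\operatorname{Var}\mathbb E[S\mid V]}\in[0,1].$$
The residual $L$ is the share of the $\chi^2$-information about the source that survives. It vanishes exactly when $Y$ and $S$ are independent. Our lower bounds use only that some decoder recovers $V$ from $Y$ within the budget, so they also cover encoders into other spaces.

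The minimax risk over shifts of size at least $\theta\in(0,1]$ is
$$\mathcal R^*_\mu(b,N,\theta)=\inf_{\widehat M:\ C(\widehat M)\le b\text{ on every fit}}\ \ \sup_{f:\ \operatorname{Var}f\ge\theta^2}\mathbb E_fL(\widehat M,f).$$
We write $\mathcal R^*_d$ in the Gaussian case and set $\kappa=N\theta^2$. For weak mean shifts and linear editors, $C$, $L$ and $\kappa$ reduce to the quantities of Aimoldin et al. (2026) for unpaired samples.

## 4 The cost of calibrating an arbitrary shift

The first lemma reduces every editor to one scalar random variable. Let $U=V/\|V\|$, fix $r>0$, and put
$$\omega^2=\mathbb E(\|V\|-r)^2,\qquad \rho=\Big(1-\frac{(\sqrt b+\omega)^2}{r^2}\Big)_+ .\tag{1}$$
For Gaussian $V$ we take $r=\sqrt d$. Then $\omega\le1$, because $\mathbb E\|V\|\ge d/\sqrt{d+1}$. The share of a random form of degree $j$ that an editor retains is
$$\rho_j=\mathbb E\big\|\mathbb E[U^{\otimes j}\mid Y]\big\|^2 .$$

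**Lemma 1 (No editor blurs better than a noise mixture).** *For every $\mu$ and every editor of cost at most $b$, there is a random variable $T\in[-1,1]$ with*
$$\mathbb ET=\sqrt{\rho_1}\ge\sqrt\rho,\qquad \rho_j\ge(\mathbb ET^j)^2\quad\text{for all }j\ge1 .$$

The second lemma shows that whatever has been learned is cheap to remove.

**Lemma 2 (One unit of distortion erases any probe).** *Let $W\sim N(0,I_d)$, let $h$ be square integrable, and let $0<\eta\le1/2$. There is an editor $W\mapsto W'$ with*
$$\mathbb E[W\mid W']=W',\qquad \mathbb E\|W-W'\|^2\le1,\qquad \operatorname{Var}\mathbb E[h(W)\mid W']\le2\eta\operatorname{Var}h .$$
*If $|h|\le1$, a version with the last bound replaced by $3\eta$ runs in time polynomial in $d/\eta$. It evaluates $h$ at $O(d\eta^{-2}\log^3(d/\eta))$ points per input.*

Let $D_j=\binom{d+j-1}{j}$ be the number of Hermite polynomials of degree $j$. For $1\le b\le d$, set $q=(d-b)/(d-1)$ and
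$$F_d(b,\kappa)=\inf_{\substack{T\in[-1,1]\\ \mathbb ET=\sqrt q}}\ \inf_{s\ge0}\Big\{s^2+\frac1\kappa\sum_{j\ge1}D_j\big(|\mathbb ET^j|-s\big)_+^2\Big\}.\tag{2}$$
The outer infimum runs over random variables $T$.

**Theorem 3 (Frontier over all shifts and all editors).** *There are an absolute constant $C_0$ and a function $\Delta$, with $\Delta(b)\to0$ as $b\to\infty$, such that for all $d\ge2$, $1\le b\le d$, $N\ge1$ and $0<\theta\le1$,*
$$F_d(b,\kappa)-C_0\theta-\Delta(b)\ \le\ \mathcal R_d^*(b,N,\theta)\ \le\ F_d(b,\kappa).$$
*The upper bound is obtained from the following rule, with $(T,s)$ nearly optimal in (2) and $\eta\to0$.*

1. *Blur: set $W=TV+\sqrt{1-T^2}\,Z$, where $T$ and $Z\sim N(0,I_d)$ are drawn independently for each input and are not released.*
2. *Learn: set $h=\sum_{j\ge1}w_j\hat f_j$, where $\hat f_j$ is the empirical Hermite component of degree $j$ and $w_j=\operatorname{sign}(\mathbb ET^j)(|\mathbb ET^j|-s)_+$.*
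3. *Erase: apply Lemma 2 to $W$ and $h$, and release $Y=\sqrt q\,W'$.*

**Why no rule does better.** Draw the shift as a random mixture of forms of several degrees. Calibration leaves a posterior covariance that dominates a fixed operator, up to a small error in trace norm. A trace-norm bound holds against all editors at once, so fitting the editor to the data cannot evade it. Lemma 1 then replaces the editor by a blur as in step 1, and a minimax argument selects the mixture of degrees. Appendix B has the full proof.

**Reading the formula.** Keeping only the term $j=1$ in (2) gives $\frac{d-b}{d-1}\cdot\frac d{d+\kappa}$. This is the upper bound of Aimoldin et al. (2026) for mean shifts, and the other terms are the price of nonlinearity. Taking $T=\sqrt q$ and $s=q^{n/2}$ gives, for every integer $n\ge1$,
$$F_d(b,\kappa)\le q^n+\frac1\kappa\binom{d+n-1}{n-1}=q^n+\frac nd\cdot\frac{D_n}{\kappa}.\tag{3}$$

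**Corollary 4 (The staircase).** *Let $b\to\infty$ and $\theta\to0$.*

*(i) Fix $m\ge1$. Suppose that $q\to q_0$ and $\kappa/D_m\to c\in[0,\infty)$, with $\kappa\gg d^{m-1}$ if $m\ge2$. Then $\mathcal R_d^*$ tends to*
$$\Phi_m(q_0,c)=\min_{\substack{T\in[-1,1]\\ \mathbb ET=\sqrt{q_0}}}\ \max_{0\le p\le1}\Big\{\frac{p}{1+cp}(\mathbb ET^m)^2+(1-p)\sup_{j>m}(\mathbb ET^j)^2\Big\}.$$

*(ii) Let $q>0$. On the plateaus, $\Phi_m(q,0)=q^m$ if $m$ is even or $(m-1)q^{m/2}+mq^{(m-1)/2}\ge1$. Otherwise $q^{m+1}\le\Phi_m(q,0)<q^m$.*

*(iii) On the first step,*
$$\Phi_1(q,c)=\begin{cases}q/(1+c),&(1+c)\sqrt q\le1,\\ q^2+q(1-\sqrt q)^2/c,&\text{otherwise.}\end{cases}$$

*(iv) Suppose that $\kappa$ outgrows every power of $d$, and let $m$ be the largest integer with $D_m\le\kappa$. Then $\mathcal R^*_d=e^{-mb/d}+o(1)$.*

The first case of (iii) is the limit of the linear frontier. At low calibration, allowing nonlinear shifts and editors thus changes nothing. With more calibration the quadratic shifts take over, and the residual stalls at $q^2$.

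Part (ii) shows that plain Gaussian noise is not always the best blur. For $m=3$ and $0<q<1/4$, it helps to flip the sign of the whole representation with a small probability.

## 5 Noiseless labels and non-Gaussian representations

The next bound involves no limit and holds for every pooled law. With $\widetilde U$ an independent copy of $U$, let $\chi_j=\mathbb E\langle U,\widetilde U\rangle^{2j}$. In the Gaussian case,
$$\chi_j=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}\le\min\Big\{\Big(\frac{2j}d\Big)^j,\ \frac{2^j}{D_j}\Big\}.\tag{4}$$

**Theorem 5 (A lower bound for every representation law).** *For every $\mu$, $b\ge0$, $N\ge1$, $\theta^2\le1/2$ and even $j\ge2$,*
$$\mathcal R^*_\mu(b,N,\theta)\ge\frac2\pi\arcsin(\rho^j)-4(N\chi_j)^{1/4}.$$
*This already holds over noiseless shifts that are signs of forms of degree $j$.*

*Suppose the budget is relaxed to $\mathbb E\|V-\mathbb E[V\mid Y,S]\|^2\le b$, on every fit and for every shift. Then the bound holds with first term $\frac1\pi\arcsin\big((2\rho-1)_+^j\big)$.*

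The relaxed budget lets the decoder see the label, as in the conditional autoencoder of Simai et al. (2026). For the example in the introduction, take $d=768$, $b=38.4$, $N=10^9$ and $j=8$. Then $\rho\ge0.9325$ and $\chi_8<1.7\times10^{-17}$, and the bound exceeds $1/3$.

**Calibration for a target.** Let $N_\star(\varepsilon)$ be the least $N$ with $\mathcal R^*_d(b,N,\theta)\le\varepsilon$.

**Corollary 6 (Sample complexity of nonlinear erasure).** *Fix $\varepsilon\in(0,1)$.*

*(i) There are $c_\varepsilon,C_\varepsilon>0$ such that, for $\theta^2=1/2$ and $2\le b\le c_\varepsilon d$,*
$$c_\varepsilon\frac db\log b\le\log N_\star(\varepsilon)\le C_\varepsilon\frac db\log b .$$

*(ii) If $b\to\infty$, $b/d\to0$ and $\theta\to0$, then*
$$\log\big(\theta^2N_\star(\varepsilon)\big)=(1+o(1))\,\frac db\,\log b\,\log\frac1\varepsilon .$$

**Detection still comes first.** For mean shifts the two scales are $\sqrt d$ and $d$. An analogous gap appears at every even degree, and it binds nonlinear editors too.

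**Corollary 7 (A detection–repair gap for all editors).** *Let $d\to\infty$, $b\ge1$, and let $j\ge2$ be even with $jb=o(d)$. Suppose $\sqrt{D_j}\ll N\ll2^{-j}D_j$. There is a class of noiseless shifts that one test distinguishes from $f=0$ with uniformly vanishing error probabilities. On this class, every rule with budget $b$ has worst-case residual tending to one.*

**Beyond the Gaussian.** Both sides of the analysis extend to broad families of laws.

**Proposition 8 (Other pooled laws).**

*(i) If $\mu$ is the image of $N(0,I_d)$ under a $1$-Lipschitz map, then $\mathcal R^*_\mu(b,N,\theta)\le\mathcal R^*_d(b,N,\theta)$. This includes every density $e^{-H}$ with $\nabla^2H\succeq I_d$.*

*(ii) Let $\mu$ be isotropic and log-concave, let $\theta^2\le1/2$, and fix an even $j\ge2$. If $d\to\infty$, $b/d\to\beta\le1$ and $N=o(d^j)$, then $\liminf\mathcal R^*_\mu\ge\frac2\pi\arcsin((1-\beta)^j)$.*

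## 6 Discussion

Distortion and calibration can replace each other, at a steep exchange rate. With polynomially many labels, a guarantee against all shifts costs a fixed fraction of the variance. An eraser that succeeds with much less must be using structure in the particular shift.

**Using the frontier.** The quantities $\rho$ and $\chi_j$ in Theorem 5 depend only on the unlabelled law, so the bound can be assessed before labels are collected. In the other direction, Lemma 2 turns any probe $h$ with values in $[-1,1]$ into an editor of cost one with $\operatorname{Var}\mathbb E[S\mid Y]\le(\|f-h\|+\sqrt{3\eta})^2$. For Gaussian representations, structure that helps to predict the source therefore also helps to erase it.

**Limitations.** The exact constant requires $\theta\to0$ and $b\to\infty$, and our proof gives no rate for $\Delta$. For strong shifts and bounded budgets we determine the order of $\log N_\star$ but not its constant. The upper bounds use randomized editors and a known pooled law. The lower bounds remain valid when that law is unknown. All risks are worst-case, and we report no experiments.

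**What remains open.** We do not know the exact frontier for noiseless shifts or for general anisotropic laws. It is also open whether the same calibration suffices when a strongly log-concave pooled law must itself be learned.

# Supplementary material

**Roadmap.** Appendix A proves the two lemmas, and Appendix B proves Theorem 3 and Corollary 4. Appendix C proves Theorem 5, and Appendix D proves the remaining statements of Section 5.

Throughout, $\tau_j=\mathbb ET^j$. We use Mehler's formula: if $G$ and $Z$ are independent standard normal vectors and $G'=tG+\sqrt{1-t^2}Z$, then $\mathbb E[h_j(G)\mid G']=t^jh_j(G')$ for every Hermite component $h_j$ of degree $j$.

## A Proofs of Lemmas 1 and 2

### A.1 Reduction to a scalar law

Let $\bar U=\mathbb E[U\mid Y]$. Since $\|U-V/r\|=\big|\|V\|-r\big|/r$, the triangle inequality in $L^2$ gives
$$1-\rho_1=\mathbb E\|U-\bar U\|^2\le\mathbb E\|U-Y/r\|^2\le(\sqrt b+\omega)^2/r^2.\tag{5}$$
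Hence $\rho_1\ge\rho$. If $\rho_1=0$, take $T=0$.

Otherwise let $t=\langle U,\bar U\rangle/\|\bar U\|$, with $t=0$ when $\bar U=0$. The measure $\rho_1^{-1/2}\|\bar U\|\,d\mathbb P$ has mass at most one. Let $T$ have the law of $t$ under this measure, with the missing mass placed at zero. For $j\ge1$,
$$\tau_j=\rho_1^{-1/2}\,\mathbb E\big[\|\bar U\|\ \mathbb E[t^j\mid Y]\big].$$
Since $\mathbb E[t\mid Y]=\|\bar U\|$, we get $\tau_1=\sqrt{\rho_1}$. Where $\bar U\ne0$, $\mathbb E[t^j\mid Y]$ is the inner product of $\mathbb E[U^{\otimes j}\mid Y]$ with a unit tensor. The Cauchy–Schwarz inequality therefore gives $\tau_j^2\le\rho_j$. ∎

### A.2 Erasing a probe by repeated mean projection

Put $\Lambda=\log(d/\eta)$, $n=\lceil\Lambda^2/\eta\rceil$ and $\delta=\Lambda/n<1$. We reveal $W$ in $n$ noisy rounds. Given the first $k$ rounds, its law will be $N(a_k,\Sigma_k)$ with $0\prec\Sigma_k\preceq I$, starting from $N(0,I)$.

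In the next round, write $W=a_k+\Sigma_k^{1/2}G$, and let $\mathbb E_k$ denote expectation given the past. Let $v=\mathbb E_k[G\,h(W)]$. Choose a unit vector $e$ parallel to $v$, or a fixed unit vector if $v=0$, and set $Q=I-ee^\top$. With fresh noise $Z$, reveal
$$O=Q\big(\sqrt\delta\,G+\sqrt{1-\delta}\,Z\big).$$
The conditional law of $G$ becomes $N(\sqrt\delta\,O,\ I-\delta Q)$. Thus
$$a_{k+1}=a_k+\sqrt\delta\,\Sigma_k^{1/2}O,\qquad\Sigma_{k+1}=\Sigma_k^{1/2}(I-\delta Q)\Sigma_k^{1/2}.$$

*Cost.* We have
$$\operatorname{tr}\Sigma_{k+1}=(1-\delta)\operatorname{tr}\Sigma_k+\delta\,e^\top\Sigma_ke\le(1-\delta)\operatorname{tr}\Sigma_k+\delta .$$
Hence $\operatorname{tr}\Sigma_n\le1+d(1-\delta)^n\le1+\eta$.

*Leakage.* Expand $h(W)$ in Hermite polynomials of $G$. The linear part $\langle v,G\rangle$ has conditional mean $\sqrt\delta\langle Qv,O\rangle=0$ given $O$. By Mehler's formula and Jensen's inequality, the conditional mean of the higher parts has second moment at most $\delta^2$ times the conditional variance of $h(W)$.

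Each increment of the martingale $\mathbb E_kh(W)$ therefore has second moment at most $\delta^2\operatorname{Var}h$. Summing over the rounds gives $\operatorname{Var}\mathbb E_nh(W)\le n\delta^2\operatorname{Var}h\le\eta\operatorname{Var}h$.

*Output.* Release $W'=W$ with probability $\eta$, and $W'=a_n$ otherwise. In either case $W'$ is the conditional mean of $W$ given everything revealed, so $\mathbb E[W\mid W']=W'$. The cost is at most $(1-\eta)(1+\eta)\le1$, and the leakage is at most $2\eta\operatorname{Var}h$.

*Running time.* For $|h|\le1$, replace $v$ by a Monte Carlo average $\hat v$ over $n_0=\lceil d\Lambda/\eta\rceil$ fresh Gaussian points, and include those points in the past. The conditional laws and the cost bound keep the same form. The linear part is orthogonal to the higher parts. It now adds
$$\delta\,\mathbb E\|Qv\|^2\le\delta\,\mathbb E\|v-\hat v\|^2\le\delta d/n_0$$
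per round, hence at most $\eta$ in total. The number of evaluations is $nn_0=O(d\Lambda^3/\eta^2)$. ∎

## B Proof of Theorem 3 and Corollary 4

### B.1 The upper bound

Fix $(T,s)$ for which the objective $J$ in (2) is finite. Then $w_j\to0$. After an arbitrarily small increase of $s$, we may therefore assume that only finitely many $w_j$ are nonzero.

Let $H_\alpha$ be the orthonormal Hermite polynomials, let $f_j$ be the component of $f$ of degree $j$, and set
$$\hat f_j=\sum_{|\alpha|=j}\Big(\frac1N\sum_{i=1}^NS_iH_\alpha(V_i)\Big)H_\alpha .$$
Each coefficient is unbiased and has variance at most $1/N$.

The blurred vector $W$ is standard normal and independent of $T$. Mehler's formula gives
$$\mathbb E[V\mid W]=\sqrt q\,W,\qquad \mathbb E[S\mid W]-\mathbb ES=\tilde f(W),\quad\text{where }\tilde f=\sum_{j\ge1}\tau_jf_j .$$
By Lemma 2, $\mathbb E[V\mid W']=\sqrt q\,W'=Y$ and $\mathbb E\|W'\|^2\ge d-1$. The cost on every fit is thus $d-q\,\mathbb E\|W'\|^2\le b$.

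Since $|\tau_j-w_j|\le s$ and $\operatorname{Var}f\ge\theta^2$,
$$\mathbb E\|\tilde f-h\|^2\le s^2\operatorname{Var}f+\frac1N\sum_jD_jw_j^2\le J\operatorname{Var}f .$$
Similarly $\mathbb E\|h\|^2\le(1+J)\operatorname{Var}f$. On each fit, the standard deviation of $\mathbb E[S\mid Y]$ is at most $\|\tilde f-h\|+\sqrt{2\eta}\,\|h\|$. The risk is therefore at most $\big(\sqrt J+\sqrt{2\eta(1+J)}\big)^2$, uniformly in $f$. Letting $\eta\to0$ proves $\mathcal R_d^*\le F_d$.

### B.2 A Bayes bound that survives fitting

An editor defines an operator $K$ on $L^2(\mu)$ by $\langle g,Kg\rangle=\mathbb E(\mathbb E[g(V)\mid Y])^2$. It satisfies $0\preceq K\preceq I$.

Let $\Gamma_j$ be the operator with kernel $\langle u,u'\rangle^j$, where $u=x/\|x\|$ and $u'=x'/\|x'\|$. It is positive semidefinite and has finite rank. Moreover,
$$\operatorname{tr}\Gamma_j=1,\qquad\operatorname{tr}\Gamma_j^2=\chi_j,\qquad\operatorname{tr}(K\Gamma_j)=\rho_j .$$
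Define
$$\underline F_d(b,\kappa)=\sup_B\ \inf_{M:\,C(M)\le b}\operatorname{tr}\big(KB(I+\kappa B)^{-1}\big),$$
where $B$ ranges over finite convex combinations of $\Gamma_1,\Gamma_2,\dots$ We claim that
$$\mathcal R_d^*(b,N,\theta)\ge\underline F_d(b,\kappa)-C_0(\theta+d^{-1/4}).\tag{6}$$

*The prior.* Fix $B$. Put $\zeta=\theta+d^{-1/4}\le2$, $v=(1+\zeta)\theta^2$ and $P=vB$. Let $\phi(x)$ be the vector of values of an orthonormal basis of the range of $B$, and regard operators as matrices in this basis. Then $\phi(x)^\top P\phi(x)=v$ for all $x\ne0$. With $\xi$ standard normal, set
$$g(x)=\xi^\top P^{1/2}\phi(x),\qquad f=\tanh g .$$

*The posterior.* The likelihood of one label is $e^{Sg}/(2\cosh g)$. The posterior density of $\xi$ is therefore proportional to $e^{-H}$, where
$$H(\xi)=\tfrac12\|\xi\|^2+\sum_i\big(\log\cosh g(V_i)-S_ig(V_i)\big).$$
Let $\widehat\Sigma=N^{-1}\sum_i\phi(V_i)\phi(V_i)^\top$. Since $(\log\cosh)''\le1$,
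$$\nabla^2H\preceq X:=I+NP^{1/2}\widehat\Sigma P^{1/2}.$$
Under the posterior, integration by parts gives $\mathbb E[\xi\,\nabla H^\top]=I$ and $\mathbb E[\nabla H\,\nabla H^\top]=\mathbb E\nabla^2H$. By the matrix Cauchy–Schwarz inequality, the posterior second moment of $\xi$ dominates $X^{-1}$.

The fitted $K$ is a function of the data and the seed. Hence
$$\mathbb E\langle g,Kg\rangle\ge\mathbb E\operatorname{tr}\big(KP^{1/2}X^{-1}P^{1/2}\big).$$

*Removing the design.* Put $X_0=I+NP$ and $A=P(I+NP)^{-1}$. Expanding $(X^{-1}-X_0^{-1})X(X^{-1}-X_0^{-1})\succeq0$ gives $X^{-1}\succeq X_0^{-1}-X_0^{-1}(X-X_0)X_0^{-1}$. Therefore
$$P^{1/2}X^{-1}P^{1/2}\succeq A-NA(\widehat\Sigma-I)A .$$
We have $A\preceq P$ and $A^2\preceq P/N$. As $\widehat\Sigma$ is an average of independent matrices with mean $I$,
$$\mathbb E\|A^{1/2}(\widehat\Sigma-I)A\|_F^2\le\frac1N\,\mathbb E\big[\|A^{1/2}\phi(V)\|^2\,\|A\phi(V)\|^2\big]\le\frac{v^2}{N^2}.$$
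Also $\|A^{1/2}\|_F^2\le v$. The expected trace norm of $NA(\widehat\Sigma-I)A$ is thus at most $v^{3/2}$.

Finally, $A\succeq v(1+\zeta)^{-1}B(I+\kappa B)^{-1}$, and $B(I+\kappa B)^{-1}$ has trace at most one. Together these facts give
$$\frac1v\,\mathbb E\langle g,Kg\rangle\ge\inf_{M:\,C(M)\le b}\operatorname{tr}\big(KB(I+\kappa B)^{-1}\big)-\zeta-\sqrt v .\tag{7}$$

*Returning to the residual.* From $|\tanh t-t|\le|t|^3/3$ we get $\mathbb E\|f-g\|^2\le2v^3$. Since $\|f\|\le\|g\|$, replacing $g$ by $f$ changes any quadratic form of norm at most one by at most $3v^2$ in expected absolute value. This holds even if the form is random.

The kernel of $B$ is bounded in absolute value by $|\langle u,u'\rangle|$, so $\|B\|_F^2\le1/d$. It follows that
$$\mathbb E\Big(\int g\,d\mu\Big)^2\le\frac v{\sqrt d},\qquad\mathbb E\big|\|g\|^2-v\big|\le\frac{\sqrt2\,v}{\sqrt d}.$$
Using $v+d^{-1/2}\le3\zeta^2$, we obtain
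$$\frac1v\,\mathbb E[L\operatorname{Var}f]\ge\frac1v\,\mathbb E\langle g,Kg\rangle-9\zeta^2,\qquad\mathbb E\Big|\frac{\operatorname{Var}f}v-1\Big|\le9\zeta^2 .$$
Markov's inequality gives $\mathbb P(\operatorname{Var}f<\theta^2)\le27\zeta$. Because $0\le L\le1$, the worst-case risk of the rule is at least $v^{-1}\mathbb E\langle g,Kg\rangle-18\zeta^2-27\zeta$. Combined with (7), this proves (6).

It remains to show that $\limsup(F_d-\underline F_d)\le0$ along every sequence of triples $(d,b,\kappa)$ with $d\ge b\to\infty$. The theorem then holds with
$$\Delta(b)=C_0b^{-1/4}+\sup_{d\ge b,\ \kappa>0}(F_d-\underline F_d)_+ .$$
If $\liminf\kappa/D_m<\infty$ for some fixed $m\ge1$, take the least such $m$. A subsequence then satisfies the hypotheses of Corollary 4(i). Otherwise the hypothesis of Corollary 4(iv) holds. It suffices to treat these two cases.

### B.3 Polynomial calibration

Assume the hypotheses of Corollary 4(i), and write $a=\sqrt{q_0}$ and $\Phi=\Phi_m(q_0,c)$. For a given $T$, put $t=|\tau_m|$ and $y=\sup_{j>m}|\tau_j|$. An even moment dominates all later moments in absolute value, so $y=\max\{|\tau_{m+1}|,|\tau_{m+2}|\}$.

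For $c>0$, optimizing in one variable on each side gives
$$\max_{0\le p\le1}\Big\{\frac{pt^2}{1+cp}+(1-p)y^2\Big\}=\min_{s\ge y}\Big\{s^2+\frac{(t-s)_+^2}c\Big\}=\begin{cases}y^2,&t\le y,\\ y^2+(t-y)^2/c,&y\le t\le(1+c)y,\\ t^2/(1+c),&t\ge(1+c)y.\end{cases}\tag{8}$$
For $c=0$ the left side equals $s^2$ with $s=\max\{t,y\}$.

*Upper limit.* Take $T$ attaining $\Phi$, together with the corresponding $s$. Mixing the law of $T$ with a point mass at $0$ or at $1$, with vanishing weight, makes its mean exactly $\sqrt q$. This changes all moments by $o(1)$, uniformly in $j$.

Increase $s$ by the same $o(1)$ amount. In (2), the terms with $j>m$ now vanish, and so does the term $j=m$ when $c=0$. The terms with $j<m$ total $O(d^{m-1}/\kappa)\to0$ when $m\ge2$. Hence $\limsup F_d\le\Phi$.

*Lower limit.* For a probability vector $\pi$ on $\{m,m+1,m+2\}$, set
$$\Psi(\pi,T)=\frac{\pi_m}{1+c\pi_m}\tau_m^2+\pi_{m+1}\tau_{m+1}^2+\pi_{m+2}\tau_{m+2}^2 .$$
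This function is continuous, concave in $\pi$ and convex in the law of $T$. The laws on $[-1,1]$ with mean at least $a$ form a weakly compact convex set $\mathcal T$. Scaling $T$ towards zero decreases every $|\tau_j|$, so $\min_{\mathcal T}\max_\pi\Psi=\Phi$. The minimax theorem (Sion, 1958) gives one $\pi$ with $\Psi(\pi,T)\ge\Phi$ on all of $\mathcal T$. Take $B=\sum_j\pi_j\Gamma_j$.

Let $\Pi_j$ project onto the spherical harmonics of degree $j$ in $u$. These spaces are mutually orthogonal and have dimension $D_j-D_{j-2}$, where $D_{-1}=0$. By the Funk–Hecke formula, $\Gamma_j$ acts on the $j$-th space as multiplication by
$$\lambda_j=\frac{j!}{d(d+2)\cdots(d+2j-2)}=\frac{1+o(1)}{D_j}.$$
Hence $\Gamma_j-\lambda_j\Pi_j$ is positive semidefinite with trace $o(1)$.

The function $z\mapsto z/(1+\kappa z)$ is operator monotone. Also $\kappa\lambda_m\to c$, while $\kappa\lambda_j\to0$ for $j>m$. Uniformly over editors, it follows that
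$$\operatorname{tr}\big(KB(I+\kappa B)^{-1}\big)\ge\sum_j\frac{\pi_j}{1+\kappa\pi_j\lambda_j}\operatorname{tr}(K\lambda_j\Pi_j)\ge\frac{\pi_m\rho_m}{1+c\pi_m}+\pi_{m+1}\rho_{m+1}+\pi_{m+2}\rho_{m+2}-o(1).$$

By Lemma 1, the right side is at least $\Psi(\pi,T)-o(1)$ for some $T$ with $\mathbb ET\ge\sqrt\rho$. Since $\rho\to q_0$, every weak limit of such laws lies in $\mathcal T$. Compactness now gives $\liminf\underline F_d\ge\Phi$. Together with (6) and Section B.1, this also proves Corollary 4(i).

### B.4 Superpolynomial calibration

Here $D_m\le\kappa<D_{m+1}$ and $m\to\infty$. Pass to a subsequence on which $mb/d\to x\in[0,\infty]$.

*Upper limit.* Apply (3) with $n=\min\{m,\lceil d/\sqrt b\rceil\}$. Then $D_n\le\kappa$, $n/d\to0$ and $nb/d\to x$. Since $q\le1-(b-1)/d$, we get $\limsup F_d\le e^{-x}$.

*Lower limit.* We may assume that $x<\infty$, so that $m/d\to0$ and $b/d\to0$. Fix $\alpha>0$, and let $j$ be the least even integer with $j\ge(1+\alpha)(m+1)$. For $i<j$ we have $D_{i+1}/D_i=(d+i)/(i+1)\ge d/j$. By (4), eventually
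$$\kappa\chi_j\le2^j\frac{D_{m+1}}{D_j}\le\Big(2\,(j/d)^{\alpha/(1+\alpha)}\Big)^j\longrightarrow0 .$$

Take $B=\Gamma_j$ and use $B(I+\kappa B)^{-1}\succeq B-\kappa B^2$. Since $j$ is even, Lemma 1 and Jensen's inequality give $\rho_j\ge\rho^j$. Therefore
$$\underline F_d\ge\Big(1-\frac{(\sqrt b+1)^2}d\Big)^j-\kappa\chi_j\longrightarrow e^{-(1+\alpha)x}.$$
Letting $\alpha\to0$ completes the proof of Theorem 3 and of Corollary 4(iv). ∎

### B.5 Explicit values

For Corollary 4(iii), every admissible $T$ has $\tau_1=\sqrt q$ and $y\ge\tau_2\ge q$, with equality for constant $T$. Substituting $t=\sqrt q$ and $y=q$ in (8) gives the formula.

For (ii), let $a=\sqrt q$. Then $\Phi_m(q,0)=\min_T\sup_{j\ge m}\tau_j^2$. A constant $T$ gives the value $q^m$. Jensen's inequality gives the lower bound $q^m$ for even $m$, and $q^{m+1}$ for odd $m$.

Now let $m$ be odd, and let $\ell$ be the tangent line to $z^m$ at $a$. The function $z^m-\ell(z)$ is nonnegative on $[0,1]$ and concave on $[-1,0]$. Its value at $-1$ is
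$$\gamma=(m-1)a^m+ma^{m-1}-1 .$$
If $\gamma\ge0$, the function is nonnegative on $[-1,1]$, so $\tau_m\ge a^m$ for every admissible $T$.

If $\gamma<0$, then $a<1$. Let $T=-1$ with probability $p$, and $T=(a+p)/(1-p)$ otherwise. As $p\to0$, we have $\tau_m=a^m+\gamma p+O(p^2)$ and $y=\tau_{m+1}\to a^{m+1}$. For small $p$, both lie in $(0,a^m)$. ∎

## C Proof of Theorem 5

Let $\xi$ be a standard normal tensor of order $j$. Put $g(x)=\langle\xi,u^{\otimes j}\rangle$ and $f=\operatorname{sign}g$, and write $\nu=(N\chi_j)^{1/4}$.

*A nearby shift that the rule has not seen.* Let $\Pi$ project onto the span of $U_1^{\otimes j},\dots,U_N^{\otimes j}$. The labels depend on $\xi$ only through $\Pi\xi$. With an independent copy $\tilde\xi$, set
$$\xi'=\Pi\tilde\xi+(I-\Pi)\xi,$$
and define $g'$ and $f'$ from $\xi'$. Then $\xi'$ is standard normal and independent of the data and the seed.

Given the design and a fresh point $V$, the values $g(V)$ and $g'(V)$ are standard normal with correlation $1-t$, where $t=\|\Pi U^{\otimes j}\|^2$. The second-moment matrix of $U^{\otimes j}$ has squared Frobenius norm $\chi_j$, and $\Pi$ has rank at most $N$. Hence $\mathbb Et\le\nu^2$. Using $\arccos(1-t)\le\frac\pi2\sqrt t$ on $[0,1]$,
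$$\mathbb E\|f-f'\|_{L^1}=\frac2\pi\,\mathbb E\arccos(1-t)\le\nu .$$
Since $|f|,|f'|\le1$, the fitted operator $K$ satisfies $\mathbb E|\langle f,Kf\rangle-\langle f',Kf'\rangle|\le2\nu$.

*What the editor leaves of it.* Fix the fitted editor. Given $Y$, draw two independent copies $V,V'$ of the input, and let $R=\langle U,U'\rangle$. Averaging over $\xi'$ with the Gaussian arcsine identity gives
$$\mathbb E_{\xi'}\langle f',Kf'\rangle=\frac2\pi\,\mathbb E\arcsin(R^j).$$
For even $j$, the function $\arcsin(z^j)$ is nonnegative and convex on $[-1,1]$, and increasing on $[0,1]$. Since $\mathbb ER=\rho_1\ge\rho$, the right side is at least $\frac2\pi\arcsin(\rho^j)$.

Under the relaxed budget, draw the two copies together with their labels $S,S'$ under the true shift. Then $\mathbb P(S=S')\ge1/2$. Writing $p_s=\mathbb P(S=s\mid Y)$,
$$\mathbb E\big[(1-R)\mathbf 1_{S=S'}\big]=\mathbb E\sum_sp_s^2\big(1-\|\mathbb E[U\mid Y,S=s]\|^2\big)\le\mathbb E\|U-\mathbb E[U\mid Y,S]\|^2\le1-\rho ,$$
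where the last step is argued as in (5). Thus $\mathbb E[R\mid S=S']\ge2\rho-1$. Jensen's inequality on this event gives the lower bound $\frac1\pi\arcsin((2\rho-1)_+^j)$.

*Centering.* The arcsine identity also gives
$$\mathbb E\Big(\int f\,d\mu\Big)^2\le\mathbb E\langle U,\widetilde U\rangle^j\le\sqrt{\chi_j}.$$
Since $\operatorname{Var}f=1-(\int f\,d\mu)^2$, the event $\{\operatorname{Var}f<1/2\}$ has probability at most $2\sqrt{\chi_j}$. On that event, $\operatorname{Var}\mathbb E[S\mid Y]\le1/2$. Off it, $L\ge\operatorname{Var}\mathbb E[S\mid Y]=\langle f,Kf\rangle-(\int f\,d\mu)^2$. Therefore
$$\mathbb E\big[L\,\mathbf 1\{\operatorname{Var}f\ge1/2\}\big]\ge\mathbb E\langle f',Kf'\rangle-2\nu-2\sqrt{\chi_j}.\tag{9}$$
As $\sqrt{\chi_j}\le\nu$, both claims follow. ∎

## D Proofs of the remaining statements

### D.1 Corollary 6

*(i) Upper bound.* For $b\ge2$ we have $q\le1-b/(2d)$. Take $n=\lceil(2d/b)\log(2/\varepsilon)\rceil$, so that $q^n\le\varepsilon/2$ and $n\ge d/b$. The binomial coefficient in (3) is at most $\binom{d+n}n\le(e(1+b))^n$. Hence $N=\lceil(4/\varepsilon)(e(1+b))^n\rceil$ suffices.

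*Lower bound.* Choose $a\in(0,1/8]$ with $\frac2\pi\arcsin(1-4a)\ge(1+\varepsilon)/2$. For $b\le ad/4$, let $j$ be the largest even integer with $j\le ad/b$. Then $j\ge ad/(2b)$, and
$$\rho^j\ge1-4jb/d\ge1-4a,\qquad\chi_j\le(2j/d)^j\le b^{-j}.$$
By Theorem 5, a risk of at most $\varepsilon$ forces $N\ge((1-\varepsilon)/8)^4\,b^j$. This gives the claim once $d/b$ is large enough in terms of $\varepsilon$.

*(ii)* Fix $x>0$, and take $m=\lceil xd/b\rceil$ and $N=\lceil D_m/\theta^2\rceil$. Then $D_m\le\kappa<D_{m+1}$ and $m\to\infty$, so the risk tends to $e^{-x}$ by Corollary 4(iv). From $(d/m)^m\le D_m\le(e(d+m)/m)^m$ we get $\log\kappa\sim x(d/b)\log b$. The risk is nonincreasing in $N$. Taking $x$ just above and just below $\log(1/\varepsilon)$ finishes the proof. ∎

### D.2 Corollary 7

Let $\Pi$ now project $L^2(\mu)$ onto the forms of degree $j$ in $u$, a space of dimension $D_j$. Consider the noiseless shifts with $\|\Pi f\|^2\ge1/2$ and $\operatorname{Var}f\ge1/2$. With $\Pi(\cdot,\cdot)$ the kernel of $\Pi$, the statistic
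$$\frac1{N(N-1)}\sum_{i\ne l}S_iS_l\,\Pi(V_i,V_l)$$
has mean $\|\Pi f\|^2$. By the variance formula for U-statistics, its variance is at most $4/N+2D_j/(N(N-1))$, which tends to zero. Thresholding at $1/4$ gives the test.

Under the prior of Appendix C, $\|g\|_{L^1}$ and $\|g\|$ are Lipschitz functions of $\xi$ with constant at most $\|\Gamma_j\|_{\rm op}^{1/2}\le\chi_j^{1/4}\to0$. By the Gaussian Poincaré inequality, they tend in probability to $\sqrt{2/\pi}$ and $1$. Hence
$$\|\Pi f\|^2\ge\frac{\langle f,g\rangle^2}{\|g\|^2}\longrightarrow\frac2\pi>\frac12 ,$$
so the prior lies in the class with probability tending to one.

Finally, $\rho^j\ge1-4jb/d\to1$, and $N\chi_j\to0$ by (4). The right side of (9) therefore tends to one. ∎

### D.3 Proposition 8

*(i)* Let $\mu$ be the law of $\psi(G)$, where $G\sim N(0,I_d)$ and $\psi$ is $1$-Lipschitz. For each calibration or fresh point $V$, draw $G$ from its conditional law given $\psi(G)=V$. Then $(G,S)$ follows the Gaussian model with shift $f\circ\psi$, which has the same variance as $f$.

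Apply any Gaussian rule to obtain $Y$, and release $\psi(Y)$. Neither the cost nor the residual increases. For the last assertion, Caffarelli (2000) shows that every density $e^{-H}$ with $\nabla^2H\succeq I_d$ is a $1$-Lipschitz image of $N(0,I_d)$.

*(ii)* For isotropic log-concave $V$ and all $t\ge0$, Guédon and Milman (2011) prove that
$$\mathbb P\big(\big|\|V\|-\sqrt d\big|\ge t\sqrt d\big)\le C\exp\big(-c\sqrt d\,\min\{t^3,t\}\big),$$
with absolute constants $c,C>0$. Taking $r=\sqrt d$ in (1), this gives $\omega=o(\sqrt d)$, and so $\rho\to1-\beta$.

One-dimensional log-concave laws satisfy the standard moment bound $\mathbb E\langle V,u\rangle^{2j}\le(Cj)^{2j}$ for unit $u$. Hence
$$\chi_j\le\mathbb P\big(\|V\|\le\sqrt d/2\big)+(4/d)^j(Cj)^{2j}=O(d^{-j}).$$
Theorem 5 now gives the claim. ∎
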